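\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{\it Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Min}{\mathop{\rm Min}}
\newcommand{\diam}{\mathop{\rm diam}}
\newcommand{\pp}[1]{\lfloor #1\rfloor_+}
\newcommand{\np}[1]{\lfloor #1\rfloor_-}
\newenvironment{pf}{\par\smallskip\noindent{\em Proof}\quad}{\hfill$\Box$\par\medskip}

\title{\Large\bf An Exact Criterion for Full Convergence of the\\ Generalized Reduced Jacobian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent{\bf Abstract}\quad
The generalized reduced Jacobian (GRJ) method of El Maghri and Elboulqe carries the reduced gradient method over to multicriteria problems. It slows down each variable that approaches a bound by a weight $\phi$ of the remaining distance, and its convergence theory concerns accumulation points only. We determine when the whole sequence converges. For regular weights and uniformly nondegenerate bases, this happens on every convex problem if and only if $\int_0^1\phi(t)^{-1/2}dt<\infty$. For $\phi(t)=t^p$ the condition is $p<2$. When it holds, the iterates have finite length, even with nonlinear convex constraints, infinitely many changes of basis, and quasiconvex criteria with Lipschitz gradients. When it fails, we construct a $C^\infty$ convex counterexample. A second example shows that the usual basis property cannot replace uniform nondegeneracy. The proof combines a concave lifting of the distances to the bounds with a length inequality for curves that obey no angle condition.\\[.3cm]
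{\bf Keywords}\quad Multicriteria optimization. Reduced gradient method. Reduced Jacobian method. Full convergence. Basis property. Degenerate scaling.
}

\section{Introduction}

A multicriteria descent method \cite{fs} is run from many starting points, and each run is expected to deliver one solution. Since Pareto solutions are rarely isolated, knowing that all accumulation points are stationary does not guarantee this: the decision variables might keep moving along the solution set. One therefore asks for {\em full convergence}, that is, convergence of the whole sequence. For steepest descent on a convex function it follows from quasi-Fej\'er monotonicity \cite{bgis}. Related arguments cover metrics with summable variations \cite{cv} and Hessian metrics \cite{abb}, and \L{}ojasiewicz's inequality covers analytic functions \cite{ama}. On the other hand, several standard methods fail to converge on smooth convex problems \cite{bp}.

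\smallskip

The reduced gradient method of Wolfe \cite{wol} was extended to nonlinear constraints by Abadie and Carpentier \cite{aba}. Its classical theory \cite{hua,mok,sme} deals with accumulation points. So does that of its multicriteria versions, the reduced Jacobian method \cite{el2} and the GRJ method \cite{grj} of El Maghri and Elboulqe. These authors obtained full convergence in \cite{el4}, for quasiconvex criteria and linear constraints, by designing a different variant. For the original scheme the question appears to be open even with one convex criterion and linear constraints. The difficulty lies in its metric. As in the scaling of Coleman and Li \cite{cl}, a variable is weighted by a function $\phi$ of its distance to the bound {\em towards which it moves}. The metric thus degenerates at the boundary, and it jumps whenever the basis or the sign of a reduced gradient changes.

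\smallskip

In this paper we show that, for uniformly nondegenerate bases, the answer is decided by the condition
$$
({\cal I})\qquad\qquad \int_0^1\frac{dt}{\sqrt{\phi(t)}}<\infty .
$$
Under $({\cal I})$ the GRJ iterates have finite length on every convex problem (Theorem \ref{main}). This includes the standard weight $\phi(t)=t$ and, for one criterion, the corresponding generalized reduced gradient method. Convergence rates follow. Without $({\cal I})$, full convergence fails for a $C^\infty$ convex criterion (Theorem \ref{nec}). It can also fail, for any weight with $\phi(t)=O(t)$, if the bases only satisfy the basis property used in \cite{grj} (Theorem \ref{necH}). Our main tool, Theorem \ref{geo}, is related to the rectifiability of self-contracted curves \cite{mp,dddl,ddd,st}. Its proof uses the mean width argument of Manselli and Pucci \cite{mp}, but the curves considered here need not be self-contracted in any norm.

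\section{Convex problems and reduced directions}

As in \cite{grj}, consider
$$
\text{(MOP)}\qquad \Min\ F(x)\quad\text{subject to}\quad G(x)=0,\;\; a\le x\le b,
$$
where $a<b$, and $F=(f_1,\dots,f_r)$ and $G=(g_1,\dots,g_m)$ are $C^1$ near the box $X=[a,b]\subset\R^n$. Vector inequalities are componentwise, $S$ is the feasible set, $A(x)=JG(x)$, and $\Lambda$ is the unit simplex of $\R^r$. We write $\pp{t}=\max(t,0)$ and $\np{t}=\max(-t,0)$.

A point $x\in S$ is {\em weakly efficient} if no $x'\in S$ has $F(x')<F(x)$. It is {\em Pareto KKT-stationary} if, for some $\lambda\in\Lambda$ and $u\in\R^m$, the vector $v=JF(x)^T\lambda+A(x)^Tu$ satisfies $v_i\le0$ when $x_i>a_i$ and $v_i\ge0$ when $x_i<b_i$. The map $F$ is {\em pseudoconvex} if $F(x')<F(x)$ implies $JF(x)(x'-x)<0$. Our convexity hypothesis $({\cal C})$ has two parts.
\begin{enumerate}
\item[$({\cal C}_1)$] On $X$, each $f_j$ is either convex, or quasiconvex with a Lipschitz gradient.
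\item[$({\cal C}_2)$] Each $g_l$ is either affine, or of the form $c_l(x)+x_{i(l)}$ with $c_l$ convex on $X$. The {\em slack} $x_{i(l)}$ occurs nowhere else in $F$ or $G$, and $x_{i(l)}<b_{i(l)}$ on $S$.
\end{enumerate}
Thus $({\cal C}_2)$ describes linear equations and convex inequalities, written in standard form with redundant upper bounds on the slacks.

\begin{defi}\em
A {\em weight} is a nondecreasing function $\phi:\R_+\to\R_+$ that vanishes exactly at $0$. It is {\em regular} if $\phi(t)/t$ and $\phi(t)/t^2$ are monotone for small $t>0$.
\end{defi}

Regularity only excludes oscillation at $0$. It holds for all the examples in \cite{grj}, and for $t^p$ with any $p\ge0$, where $t^0$ means the indicator of $t>0$.

A {\em basis} at $x\in S$ is a set $B$ of $m$ indices such that $A_B(x)$ is invertible. Its complement is denoted by $N$. The basis is {\em nondegenerate} if $a_B<x_B<b_B$, and $S$ is nondegenerate if each of its points has such a basis. For $p,v\in\R^n$ put
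\begin{align}
\hat p&=p+A(x)^Tu,\quad\text{where } u=-A_B(x)^{-T}p_B,\label{hat}\\
\nu(x,v)&=\Big(\sqrt{\phi(x_i-a_i)}\,\pp{v_i},\ \sqrt{\phi(b_i-x_i)}\,\np{v_i}\Big)_{i=1}^n\in\R^{2n}.\label{nu}
\end{align}
Then $\hat p_B=0$, and the sign conditions defining stationarity amount to $\nu(x,v)=0$. Let $v(\lambda)=\hat p$ for $p=JF(x)^T\lambda$. Its nonbasic part is $U_N(x)^T\lambda$, where $U_N=JF_N-JF_BA_B^{-1}A_N$ is the reduced Jacobian. The subproblem of \cite{grj} can now be written as
$$
({\cal P}_x)\qquad \Min_{\lambda\in\Lambda}\ \tfrac12\|\nu(x,v(\lambda))\|^2 .
$$
Given a solution $\lambda$, set $v=v(\lambda)$ and $\chi=\|\nu(x,v)\|$. The GRJ direction is
\begin{equation}\label{dir}
d_i=\phi(b_i-x_i)\np{v_i}-\phi(x_i-a_i)\pp{v_i}\quad(i\in N),\qquad d_B=-A_B(x)^{-1}A_N(x)d_N .
\end{equation}
The objective of $({\cal P}_x)$ has gradient $-JF(x)d$ at $\lambda$, and $\lambda\cdot JF(x)d=v\cdot d=-\chi^2$. Optimality on $\Lambda$ therefore gives (cf.\ \cite[Lemma 4.1]{grj})
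\begin{equation}\label{desc}
\nabla f_j(x)\cdot d\le-\chi^2\quad(j=1,\dots,r),\qquad\text{with equality if }\lambda_j>0 .
\end{equation}

\section{Lifting strategy}

In this section $\phi$ is a regular weight satisfying $({\cal I})$. Define
$$
\omega(\sigma)=\int_0^\sigma\frac{dt}{\sqrt{\phi(t)}},\qquad Z(x)=\big(\omega(x_i-a_i),\ \omega(b_i-x_i)\big)_{i=1}^n\in\R^{2n}.
$$
The function $\omega$ is increasing and concave. For $\phi(t)=t$ it is the familiar substitution $2\sqrt\sigma$ of population genetics \cite{akin}. Applying it to the two bounds separately turns $\nu$ into an approximate supporting vector, whatever the signs and the basis.

\begin{lem}\label{lift}
Under $({\cal C}_2)$, there is a nondecreasing $\varrho:\R_+\to\R_+$ with $\varrho(0)=0$ and $\varrho(t)=o(t)$ at $0$, such that
$$
\nu(x,\hat p)\cdot\big(Z(x')-Z(x)\big)\le p\cdot(x'-x)+\|\nu(x,\hat p)\|\,\varrho\big(\|Z(x')-Z(x)\|\big)
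$$
for all $x,x'\in S$, every basis at $x$, and every $p\in\R^n$ that vanishes at the slack indices.
\end{lem}

\begin{pf}
Concavity gives $\sqrt{\phi(\sigma)}\,(\omega(\sigma')-\omega(\sigma))\le\sigma'-\sigma$ for $\sigma>0$ and $\sigma'\ge0$. This is also true for $\sigma=0$. Apply it to the $2n$ distances to the bounds, multiply by $\lfloor\hat p_i\rfloor_\pm$ and add:
$$
\nu(x,\hat p)\cdot(Z(x')-Z(x))\le\hat p\cdot(x'-x)=p\cdot(x'-x)-\sum_lu_le_l .
$$
Here $e_l=g_l(x')-g_l(x)-\nabla g_l(x)\cdot(x'-x)$, and we used $G(x)=G(x')=0$.

If $g_l$ is affine, then $e_l=0$. Otherwise $0\le e_l=o(\|x'-x\|)$ uniformly on $X$, and $u_l=\hat p_{i(l)}$. Since $b_{i(l)}-x_{i(l)}$ is bounded away from zero on the compact set $S$, we get $-u_le_l\le\np{\hat p_{i(l)}}\,e_l\le C\|\nu(x,\hat p)\|e_l$. Finally, $\|x'-x\|\le C\|Z(x')-Z(x)\|$ because $\phi$ is bounded on bounded sets.
\end{pf}

The next lemma bounds the lifted length of a move towards a bound.

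\begin{lem}\label{down}
For every $\Gamma>0$ there is $C$ such that, if $0\le\sigma'<\sigma\le\Gamma$ and $\sigma-\sigma'\le\Gamma\phi(\sigma)$, then
$$
\omega(\sigma)-\omega(\sigma')\le C\,\frac{\sigma-\sigma'}{\sqrt{\phi(\sigma)}} .
$$
\end{lem}

\begin{pf}
By concavity,
\begin{equation}\label{chord}
\omega(\sigma)-\omega(\sigma')\le(\sigma-\sigma')\,\omega(\sigma)/\sigma .
\end{equation}
This suffices wherever $\omega(\sigma)\sqrt{\phi(\sigma)}/\sigma$ is bounded, so only small $\sigma$ matter. If $\phi(t)/t$ is nonincreasing near $0$, then $\phi(t)\ge t\phi(\sigma)/\sigma$ for $t\le\sigma$, and that quantity is at most $2$. It is also bounded if $\phi(t)/t$ has a finite positive limit.

In the remaining case $\phi(t)=o(t)$, so that $\sigma'\ge\sigma/2$ for small $\sigma$. By $({\cal I})$, the monotone function $\phi(t)/t^2$ is unbounded near $0$, hence nonincreasing. Thus $\phi\ge\phi(\sigma)/4$ on $[\sigma',\sigma]$, and the inequality holds with $C=2$.
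\end{pf}

\begin{rem}\label{angle}\em
No angle condition is available, before or after lifting. Take $\phi(t)=t$ and one criterion on $[0,1]^2$. At $(\sigma,\frac12)$, the gradient $(1,\sqrt\sigma)$ gives $d=-(\sigma,\frac12\sqrt\sigma)$, which becomes orthogonal to it as $\sigma\to0$. At $(0,\frac12)$, the gradient $(-\sigma,0)$ gives a unit step whose lifted length is at least $2\sqrt\sigma$, while its lifted component along $\nu$ is $O(\sigma)$.
\end{rem}

\section{A length inequality}

In view of Remark \ref{angle}, we estimate the normal displacement of a curve without restricting its tangential motion.

\begin{defi}\em
A {\em $\theta$-pair} in $\R^q$ on a compact interval $J$ consists of a $1$-Lipschitz map $z:J\to\R^q$ and a measurable map $\nu:J\to\R^q$ with $\|\nu\|\le1$, such that
$$
\nu(t)\cdot(z(t')-z(t))\ge-\theta(t'-t)\qquad(t\le t'\text{ in }J).
$$
Its {\em normal displacement} is $W(J)=\int_J\nu\cdot\dot z\,dt$.
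\end{defi}

The notion is invariant under restriction, translation, and common rescaling of $z$ and $t$. Let $\Theta_q(\theta)\in[0,1]$ be the supremum of $W(J)/|J|$ over all $\theta$-pairs in $\R^q$ with $\diam z(J)\le\theta|J|$. It is nondecreasing in $\theta$. Since $W(J)\le|J|$, every $\theta$-pair satisfies
\begin{equation}\label{W}
W(J)\le\Theta_q(\theta)|J|+\theta^{-1}\diam z(J).
\end{equation}

\begin{prop}\label{dens}
For every $q$, $\ \Theta_q(\theta)\to0$ as $\theta\searrow0$.
\end{prop}

\begin{pf}
We use induction, the case $q=0$ being trivial. Suppose that the statement holds for $q-1$, but that $\Theta:=\lim_{\theta\searrow0}\Theta_q(\theta)>0$.

Consider a $\theta$-pair and a unit vector $e$ with $|\nu\cdot e|\le\theta$ on $J$. Projecting $z$ and $\nu$ on $e^\perp$ gives a $2\theta$-pair and changes $W(J)$ by at most $\theta|J|$. If the projected curve has diameter at most $2\theta|J|$, it follows that
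\begin{equation}\label{proj}
W(J)\le\big(\Theta_{q-1}(2\theta)+\theta\big)|J| .
\end{equation}
Fix $\alpha>0$ with $\Theta_{q-1}(2\alpha)+\alpha\le\Theta/2$.

\smallskip\noindent
{\em Step 1.} We claim that there is $\gamma\in\left]0,\alpha\right]$ such that every $\gamma$-pair with $\diam z(J)\ge\alpha|J|$ and
\begin{equation}\label{two}
\nu(t)\cdot(z(t')-z(t))\ge-\gamma|J|\qquad\text{for all }t,t'\in J\text{ (in either order)}
\end{equation}
satisfies $W(J)\le(1-\alpha/2)\Theta|J|$.

Otherwise there are counterexamples $(z_k,\nu_k)$ on $[0,1]$ with $z_k(0)=0$ and $\gamma_k\to0$. Along a subsequence, $z_k\to z$ uniformly and $\nu_k\cdot\dot z_k\to w$ weakly$^*$ in $L^\infty$. Then $\diam z([0,1])\ge\alpha$ and $\int_0^1w\ge(1-\alpha/2)\Theta$. Let $t_0\in\left]0,1\right[$ be a Lebesgue point of $w$ at which $z$ is differentiable. Put $J_h=[t_0-h,t_0+h]$ and fix $\theta>0$.

If $\dot z(t_0)=0$, then $\diam z_k(J_h)\le\theta|J_h|$ for $h$ small and then $k$ large. Hence $w(t_0)\le\Theta_q(\theta)$.

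If $\dot z(t_0)\ne0$, apply (\ref{two}) with $t\in J_h$ and $t'=t_0\pm2h$. As $|t'-t|\ge h$, we obtain
$$
h\,|\nu_k(t)\cdot\dot z(t_0)|\le\gamma_k+2\|z_k-z\|_\infty+o(h)\qquad(t\in J_h).
$$
Moreover, the projection of $z(J_h)$ on $\dot z(t_0)^\perp$ has diameter $o(h)$. So (\ref{proj}) applies on $J_h$ for $h$ small and then $k$ large, and $w(t_0)\le\Theta_{q-1}(2\theta)+\theta$.

Letting $\theta\searrow0$, we find that almost everywhere $w\le\Theta$ on $\{\dot z=0\}$ and $w\le0$ on $\{\dot z\ne0\}$. The latter set has measure at least $\alpha$. Hence $\int_0^1w\le(1-\alpha)\Theta$, a contradiction.

\smallskip\noindent
{\em Step 2.} Let $\theta\le\gamma/4$, and take a $\theta$-pair on $[0,1]$ with $\diam z([0,1])\le\theta$. Consider the maximal closed dyadic intervals $J$ with $\diam z(J)>\alpha|J|$. They do not overlap. None equals $[0,1]$, so comparison with the parent interval gives $\diam z(J)\le2\alpha|J|$. Almost everywhere outside their union, $\nu\cdot\dot z\le\|\dot z\|\le\alpha\le\Theta/2$.

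If some unit vector $e$ satisfies $|\nu\cdot e|\le\alpha$ on such an interval $J$, then $W(J)\le\Theta|J|/2$ by (\ref{proj}). If (\ref{two}) holds on $J$, Step 1 applies. Call $J$ {\em exceptional} when neither occurs. Then
\begin{equation}\label{split}
W([0,1])\le(1-\alpha/2)\Theta+\sum_{J\text{ exceptional}}|J| .
\end{equation}

\noindent
{\em Step 3.} For $u$ in the unit ball ${\mathbb B}$ of $\R^q$, define
$$
H_t(u)=\min_{t\le t'\le1}\big(u\cdot z(t')+\theta t'\big).
$$
This function is concave in $u$ and nondecreasing in $t$, and $H_1-H_0\le2\theta$. Let $J=[t_1,t_2]$ be exceptional. Choose $t^*,\bar t\in J$ with $\nu(t^*)\cdot(z(t^*)-z(\bar t))>\gamma|J|$, and put
$$
\mu(u)=H_{t_2}(u)-u\cdot z(\bar t)-\theta t_1 .
$$
Testing $H_{t_1}$ with $t'=\bar t$ gives $H_{t_2}-H_{t_1}\ge\mu-\theta|J|$. By the definition of a $\theta$-pair, $\mu(\nu(t))\ge\nu(t)\cdot(z(t)-z(\bar t))$ for $t\in J$. Also $\mu(0)\ge0$. Hence $\mu(\nu(t^*))>\gamma|J|$, and $\mu\ge-|J|$ on the convex hull $\Delta$ of $\{0\}\cup\nu(J)$. By concavity,
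$$
\mu\ge\gamma|J|/2\quad\text{on}\quad(1-\gamma/4)\,\nu(t^*)+(\gamma/4)\,\Delta\ \subset{\mathbb B}.
$$
Since $J$ is exceptional, we can choose $q$ vectors of $\nu(J)$ successively, each at distance more than $\alpha$ from the span of the preceding ones. So $\Delta$ has volume at least $\alpha^q/q!$, and
$$
\int_{\mathbb B}(H_{t_2}-H_{t_1})\,du\ge\Big(\frac\gamma4\Big)^{q+1}\frac{\alpha^q}{q!}\,|J| .
$$
Adding these inequalities shows that the sum in (\ref{split}) is at most $C\theta$, with $C$ independent of $\theta$ and of the pair. Therefore $\Theta\le(1-\alpha/2)\Theta$, which is absurd.
\end{pf}

We now pass to sequences, and allow for the error caused by nonlinear constraints.

\begin{thm}\label{geo}
Let $Y\subset\R^q$ be bounded, and let $\varrho:\R_+\to\R_+$ be nondecreasing with $\varrho(t)=o(t)$ at $0$. For every $\varepsilon>0$ there is $M$ with the following property. If points $z^0,\dots,z^K\in Y$, vectors $\nu^k$ with $\|\nu^k\|\le1$, and numbers $s_k\ge0$ satisfy
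\begin{equation}\label{sep}
\nu^k\cdot(z^l-z^k)\ge s_k-\varrho(\|z^l-z^k\|)\qquad(0\le k<l\le K),
\end{equation}
then
$$
\sum_{k<K}s_k\le\varepsilon L+M,\qquad\text{where } L=\sum_{k<K}\|z^{k+1}-z^k\| .
$$
\end{thm}

\begin{pf}
By Proposition \ref{dens}, choose $\theta>0$ with $\varepsilon':=\Theta_q(\theta)+\theta\le\varepsilon/(q+1)$. Choose $\rho>0$ with $\varrho(t)\le\theta t$ on $[0,\rho]$.

Suppose first that the sequence has diameter at most $\rho$. Let $z(t)$ be its polygon, parametrized by arc length, with $z(\tau_k)=z^k$. By (\ref{sep}), the piecewise affine function $h_k(t)=\nu^k\cdot z(t)+\theta t$ is at least $h_k(\tau_k)+s_k$ on $[\tau_{k+1},L]$. Let $\tau_k^*$ be the first time in $[\tau_k,\tau_{k+1}]$ at which it takes this value. Set $\nu=\nu^k$ on $[\tau_k,\tau_k^*[$, and $\nu=0$ outside these intervals. For $t\in[\tau_k,\tau_k^*[$ and $t'\ge t$ we have $h_k(t')\ge h_k(t)$, so $(z,\nu)$ is a $\theta$-pair. Its normal displacement is at least $\sum s_k-\theta L$. Thus (\ref{W}) gives
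\begin{equation}\label{loc}
\sum s_k\le\varepsilon'L+\rho/\theta .
\end{equation}

In general, partition $\R^q$ by a uniformly shifted grid of cubes of diameter $\rho$. The points $z^k$ and $z^{k+1}$ fall in different cubes with probability at most $q\|z^{k+1}-z^k\|/\rho$. So for some shift, at most $qL/\rho$ steps change cube. The points in any one cube form a subsequence that still satisfies (\ref{sep}). Each step of this subsequence is an original step, or else it has length at most $\rho$ and starts at an index where the original sequence leaves the cube. The subsequences therefore have total length at most $(q+1)L$.

Apply (\ref{loc}) to each of them. This omits at most one index per cube, for which $s_k\le\diam Y+\varrho(\diam Y)$. The number of cubes meeting $Y$ is bounded independently of the shift, and the result follows.
\end{pf}

\section{GRJ algorithm and its full convergence}

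\subsection{The algorithm}

Given $x$, $B$ and $d$, let $x(t)$ be the continuous branch of solutions of $G=0$ with $x(0)=x$ and $x_N(t)=x_N+td_N$. A steplength $t\in\left]0,1\right]$ is {\em acceptable} if $x(t)$ is defined, belongs to $S$, and satisfies
$$
F(x(t))<F(x)+\beta t\,JF(x)d .
$$

\begin{center}
\hrule\vspace{0.25cm}
GRJ pseudocode, after \cite{grj}
\vspace{0.25cm}\hrule
\end{center}
{\small\noindent
{\bf Step 0: Data.} Take $x^0\in S$, $\beta\in\left]0,1\right[$ and a weight $\phi$. Set $k=0$.\\[.1cm]
{\bf Step 1: Basis.} Choose a nondegenerate basis $B_k$ at $x^k$.\\[.1cm]
{\bf Step 2: Direction.} Obtain $\lambda^k$, $\chi_k$ and $d^k$ from $({\cal P}_{x^k})$ and (\ref{dir}). If $\chi_k=0$, stop.\\[.1cm]
{\bf Step 3: Line search.} Let $t_k$ be the largest acceptable number among $1,\frac12,\frac14,\dots$\\[.1cm]
{\bf Step 4: Update.} Set $x^{k+1}=x^k(t_k)$, increase $k$ and return to Step 1.\\
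\hrule}

\medskip

The pseudocode of \cite{grj} keeps a basis until it becomes degenerate, which is one way to carry out Step 1. If the algorithm stops, its last point is stationary, so we consider infinite runs.

\subsection{Convergence analysis}

Theorem 5.1 of \cite{grj} assumes the {\em basis property} $({\cal H})$: a basis used along a subsequence that tends to a nonstationary point is nondegenerate at that point. We use its uniform version:
$$
({\cal UH})\qquad\exists\eta>0,\ \forall k:\quad\|A_{B_k}(x^k)^{-1}\|\le1/\eta\quad\text{and}\quad a_i+\eta\le x_i^k\le b_i-\eta\quad(i\in B_k).
$$
This can always be enforced when $S$ is nondegenerate, as is assumed in \cite{grj}. Indeed, the maximum over $B$ of $|\det A_B(x)|\prod_{i\in B}\min(x_i-a_i,b_i-x_i)$ is then continuous and positive on the compact set $S$. It suffices to use bases attaining a fixed fraction of this maximum. For affine $G$, the greedy choice of the variables farthest from their bounds also works.

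To state rates we use the merit function $E(x)=\max_{x'\in S}\min_j\big(f_j(x)-f_j(x')\big)$ of \cite{tfy}. It is nonnegative on $S$ and vanishes exactly at the weakly efficient points.

\begin{thm}\label{main}
Assume $({\cal C})$, and let $\phi$ be a regular weight satisfying $({\cal I})$. Let $(x^k)$ be a run of GRJ satisfying $({\cal UH})$.
\begin{enumerate}[(i)]
\item There is $M$, depending only on the problem, $\phi$, $\beta$ and $\eta$, such that
$$
\sum_k\|x^{k+1}-x^k\|+\sum_kt_k\chi_k\le M .
$$
In particular, $(x^k)$ converges to some $x^*\in S$. This holds for any acceptable steplengths.
\item If $\phi(t)=O(t)$ at $0$, then $x^*$ is Pareto KKT-stationary. It is weakly efficient if $F$ is also pseudoconvex.
\item If $\phi(t)=O(t)$ and $JF$, $JG$ are Lipschitz near $X$, then $\sum_k\chi_k<\infty$. Hence $\min({\cal P}_{x^k})\ge\varepsilon$ for only $O(\varepsilon^{-1/2})$ indices $k$. If moreover all the $f_j$ are convex, then $E(x^k)=o(1/k)$.
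\end{enumerate}
\end{thm}

\begin{pf}
The letters $c,C,C_1,C_2$ denote positive constants with the same dependence as $M$. By $({\cal UH})$, the maps $p\mapsto\hat p$ are uniformly bounded. So the reduced vectors $v^k=v(\lambda^k)$ and the numbers $\chi_k$ are bounded, and $\|d^k\|\le C\chi_k$.

The pairs $(x,B)$ allowed by $({\cal UH})$ form a compact set, so the implicit function theorem applies to them with a uniform radius. Hence $x^k(t)$ is defined for $t\chi_k\le c$, and
\begin{equation}\label{ift}
x^k(t)=x^k+td^k+o(t\chi_k)\quad\text{as }t\chi_k\to0,\text{ uniformly in }k .
\end{equation}
The remainder is $O(t^2\chi_k^2)$ if $JG$ is Lipschitz. Using (\ref{ift}) when $t_k\chi_k$ is small, and the boundedness of $X$ otherwise, we get
\begin{equation}\label{step}
\|x^{k+1}-x^k\|\le Ct_k\chi_k .
\end{equation}

(i) Put $z^k=Z(x^k)$ and $T_K=\sum_{k<K}t_k\chi_k$. We first bound the length of the lifted sequence. Suppose that a nonbasic variable $x_i$ moves towards a bound at distance $\sigma$. It moves by $t_k\phi(\sigma)|v_i^k|$. By Lemma \ref{down}, the corresponding coordinate of $z^k$ decreases by at most $Ct_k\sqrt{\phi(\sigma)}\,|v_i^k|\le Ct_k\chi_k$. For a basic variable we have $\sigma\ge\eta$, and the same bound follows from (\ref{chord}) and (\ref{step}). The coordinates of $z^k$ are bounded, so the total increase of each exceeds its total decrease by at most a constant. Therefore
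\begin{equation}\label{len}
\sum_{k<K}\|z^{k+1}-z^k\|\le C_1(1+T_K).
\end{equation}

Next we separate $x^k$ from all later iterates. Fix $k$, and fix $j$ with $\lambda_j^k>0$. By (\ref{desc}) and the Armijo inequality,
\begin{equation}\label{arm}
f_j(x^l)\le f_j(x^k)-\beta t_k\chi_k^2\qquad(l>k).
\end{equation}
We claim that the gradient $p_j$ of $f_j$ at a suitable point of $X$ satisfies
\begin{equation}\label{pj}
\|p_j-\nabla f_j(x^k)\|\le C\chi_k,\qquad p_j\cdot(x^l-x^k)\le-ct_k\chi_k^2\quad(l>k).
\end{equation}
If $f_j$ is convex, take $p_j=\nabla f_j(x^k)$. Otherwise let $\bar x=x^k+\gamma t_kd^k$ and $p_j=\nabla f_j(\bar x)$, with a small constant $\gamma\in\left]0,\beta/2\right]$. By $({\cal UH})$, $\bar x\in X$. Since $\nabla f_j$ is Lipschitz and $\|d^k\|\le C\chi_k$, the first inequality in (\ref{pj}) holds. For the same reason, and by the equality in (\ref{desc}), $\nabla f_j\cdot d^k$ lies in $[-\frac32\chi_k^2,-\frac12\chi_k^2]$ on the segment $[x^k,\bar x]$. With (\ref{arm}) this gives $f_j(x^l)\le f_j(\bar x)$. Quasiconvexity then yields $p_j\cdot(x^l-\bar x)\le0$, whence $p_j\cdot(x^l-x^k)\le\gamma t_kp_j\cdot d^k\le-\frac12\gamma t_k\chi_k^2$. This proves (\ref{pj}).

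The vector $p=\sum_j\lambda_j^kp_j$ vanishes at the slack indices, and $\|\hat p-v^k\|\le C\chi_k$. Hence $\|\nu(x^k,\hat p)\|\le C_2\chi_k$. By Lemma \ref{lift} and (\ref{pj}), condition (\ref{sep}) holds in $Y=Z(X)$ with
$$
\nu^k=-\frac{\nu(x^k,\hat p)}{C_2\chi_k},\qquad s_k=\frac{c}{C_2}\,t_k\chi_k .
$$
Apply Theorem \ref{geo} with $\varepsilon=c/(2C_1C_2)$. Together with (\ref{len}), it gives $T_K\le\frac12(1+T_K)+C$. So $T_K$ is bounded, and (\ref{step}) completes the proof of (i).

\smallskip
(ii) As $\phi(t)=O(t)$, each $|d_i^k|$ with $i\in N$ is at most a constant times the distance to the bound towards which $x_i$ moves. With (\ref{ift}) and $({\cal UH})$, this shows that $x^k(t)\in S$ for all $t\le c$. Moreover,
\begin{equation}\label{exp}
f_j(x^k(t))-f_j(x^k)-\beta t\nabla f_j(x^k)\cdot d^k\le-(1-\beta)t\chi_k^2+o(t\chi_k)
\end{equation}
uniformly in $k$. If $\inf\chi_k>0$, then Step 3 gives $\inf t_k>0$, contrary to (i). So along a subsequence $\chi_k\to0$, the basis is constant, and $\lambda^k\to\lambda^*$. By $({\cal UH})$ this basis is a basis at $x^*$, and $v^k\to\hat p$, where $p=JF(x^*)^T\lambda^*$.

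If $x_i^*>a_i$, then $\phi(x_i^k-a_i)$ stays away from zero, so $\hat p_i\le0$. Likewise $\hat p_i\ge0$ if $x_i^*<b_i$. Thus $x^*$ is stationary and $\nu(x^*,\hat p)=0$. Lemma \ref{lift} now gives $\lambda^*\cdot JF(x^*)(x'-x^*)\ge0$ for all $x'\in S$. For pseudoconvex $F$ this excludes $F(x')<F(x^*)$.

\smallskip
(iii) The remainder in (\ref{exp}) is now $O(t^2\chi_k^2)$. Hence $t_k\ge c$ and $\sum\chi_k\le C$. The count follows from $\min({\cal P}_{x^k})=\chi_k^2/2$. If the $f_j$ are convex, Lemma \ref{lift} with $p=JF(x^k)^T\lambda^k$ gives $E(x^k)\le\max_{x'\in S}p\cdot(x^k-x')\le C\chi_k$. The sequence $E(x^k)$ is thus summable and nonincreasing, so it is $o(1/k)$.
\end{pf}

\begin{rem}\em
Part (i) covers $\phi(t)=t^p$ for $0\le p<2$, including Wolfe's discontinuous rule $p=0$. We claim stationarity of the limit only for $p\ge1$; see \cite{wol2} for jamming when $p=0$. The constant $M$ is not explicit, because Proposition \ref{dens} uses compactness.
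\end{rem}

\section{Counterexamples}

Both examples have one criterion, linear constraints and an arbitrary $\beta\in\left]0,1\right[$. In both, Step 3 always accepts $t_k=1$.

\subsection{Necessity of the integral condition}

We use a convex function whose valley oscillates near a bound, an idea familiar from the ill-behaved central paths of \cite{ggk} and from \cite{bp}. At distance $\rho$ from the bound, the iterates have time to follow an oscillation of size $\rho/\sqrt{\phi(\rho)}$.

\begin{thm}\label{nec}
Let $\phi$ be a regular weight that violates $({\cal I})$. There is a linearly constrained problem with a $C^\infty$ convex criterion for which
\begin{enumerate}[(i)]
\item some run with a constant basis satisfies $({\cal UH})$ and has infinite length, and this run does not converge if $\phi(t)=O(t^2)$;
\item some run satisfies $({\cal UH})$ and does not converge.
\end{enumerate}
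\end{thm}

\begin{pf}
The variables are $\xi\in[0,1]$, $y\in[-2,2]$, $\zeta\in[-3,3]$ and $w\in[-6,6]$, with the constraint $y+\zeta+w=0$. We use the bases $\{\zeta\}$ and $\{w\}$. The criterion will depend on $(\xi,y)$ only, so its reduced gradient is its gradient for both bases.

Fix $c\in\left]0,\frac14\right]$ with $\exp(-\phi(1)/(288c^2))\le1/36$. For $j\ge1$ put
$$
\rho_j=4^{-j},\qquad R_j=c\min\Big\{1,\ \min_{i\le j}\frac{\rho_i}{\sqrt{\phi(\rho_i)}}\Big\},\qquad y_j=(-1)^jR_j,
$$
and let $R_0=R_1$. Then $R_j\le R_{j-1}\le4R_j$. The numbers $\rho_j/\sqrt{\phi(\rho_j)}$ are eventually monotone and dominate $\frac13\int_{\rho_j}^{4\rho_j}\phi^{-1/2}$. Hence $\sum R_j=\infty$. If $\phi(t)=O(t^2)$, then even $\inf R_j>0$.

Let $h$ be $C^\infty$ and convex, with $h=0$ on $\left]-\infty,0\right]$ and $h'=1$ on $\left[1,\infty\right[$. Define
$$
f=\sum_{j\ge1}\varepsilon_jh(\pi_j),\qquad\pi_j(\xi,y)=\frac{4\xi}{\rho_j}-2+\frac{(y-y_j)^2}{9R_j^2},\qquad\kappa_j=\frac{2\varepsilon_j}{9R_j^2}.
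$$
Take the $\varepsilon_j>0$ so small and so rapidly decreasing that the convex function $f$ is $C^\infty$, that $\phi(3)\|\nabla^2f\|\le1-\beta$ on the box, and that
$$
\sum_{l>j}\frac{\varepsilon_l}{\rho_l}\le\frac{\varepsilon_j}{\rho_j},\qquad\sum_{l>j}\kappa_l\le\frac{\kappa_j}8,\qquad\phi(3)\sum_l\kappa_l\le1,\qquad D_j:=\frac{8\phi(\rho_j)\varepsilon_j}{\rho_j}\le\frac{\rho_{j+1}}8 .
$$
While $|y|\le1$, the unit step is
$$
\xi^+=\xi-\phi(\xi)\sum_l\frac{4\varepsilon_l}{\rho_l}h'(\pi_l),\qquad y^+=y-\vartheta\sum_l\kappa_lh'(\pi_l)(y-y_l),
$$
with $\vartheta\in[\phi(1),\phi(3)]$. The Hessian bound makes it acceptable whenever it is feasible. Note that $y^+$ is a convex combination of $y$ and those $y_l$ for which $\pi_l>0$.

Start at $(\rho_1,0,0,0)$, and call {\em stage $j$} the iterations with $\rho_{j+1}<\xi\le\rho_j$. We show by induction that stage $j$ begins with $\xi\ge\frac78\rho_j$ and $|y|\le2R_{j-1}$. The inequalities $\xi\le\rho_j$ and $|y|\le2R_{j-1}$ imply $\pi_l\le0$ for all $l<j$, and they are therefore preserved. So each step of stage $j$ lowers $\xi$ by at most $D_j$. It also lowers $\xi$ by at least a fixed amount, since $\pi_{j+1}\ge1$. Thus the stage is finite, and the next one begins with $\xi\ge\frac78\rho_{j+1}$.

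At least $\rho_j/(8D_j)$ steps of stage $j$ start with $\xi\ge\frac34\rho_j$. During these steps $h'(\pi_l)=1$ for all $l\ge j$. Hence $|y^+-\bar y|\le(1-\phi(1)\kappa_j)|y-\bar y|$, where $\bar y$ is the mean of $(y_l)_{l\ge j}$ with weights $\kappa_l$. We have $|\bar y-y_j|\le R_j/4$, initially $|y-\bar y|\le9R_j$, and
$$
\phi(1)\kappa_j\,\frac{\rho_j}{8D_j}=\frac{\phi(1)\rho_j^2}{288R_j^2\phi(\rho_j)}\ge\frac{\phi(1)}{288c^2}.
$$
So after these steps $|y-y_j|\le R_j/2$. From then on $|y|\le2R_j$, which completes the induction.

The $y_j$ alternate in sign. Hence $y^k$ has infinite variation, and it has no limit if $\inf R_j>0$. With the constant basis $\{w\}$, this proves (i).

For (ii), note that $|y^k|\le\frac12$, so its total increase and total decrease are both infinite. A step changes $\zeta$ by $y-y^+$ with the basis $\{\zeta\}$, and leaves it fixed with $\{w\}$. Use $\{\zeta\}$ exactly at the steps that decrease $y$ until $\zeta\ge1$, then exactly at those that increase $y$ until $\zeta\le0$, and repeat. Then $\zeta^k$ has no limit. Since $-1\le\zeta^k\le2$ and $|w^k|\le3$, all steps are feasible and $({\cal UH})$ holds.
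\end{pf}

Theorems \ref{main} and \ref{nec} give the announced criterion.

\begin{cor}
For a regular weight $\phi$, the following are equivalent:
\begin{enumerate}[(a)]
\item on every problem satisfying $({\cal C})$, every run satisfying $({\cal UH})$ converges;
\item every such run has finite length;
\item $\int_0^1\phi(t)^{-1/2}dt<\infty$.
\end{enumerate}
For $\phi(t)=t^p$ they hold exactly when $p<2$. For $p\ge2$, convergence can fail without any change of basis.
\end{cor}

\subsection{Insufficiency of the basis property}

Hypothesis $({\cal H})$ allows basic variables to approach their bounds near the solution set. The next result exploits this, using the free choice of bases in Step 1. It applies in particular to $\phi(t)=t$.

\begin{thm}\label{necH}
Let $\phi$ be a weight with $\phi(t)=O(t)$. There are a nondegenerate polytope $S$, a $C^1$ convex criterion, and a run of GRJ that satisfies $({\cal H})$ and does not converge.
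\end{thm}

\begin{pf}
We construct the iterates first, and the criterion afterwards.

\smallskip\noindent
{\em Stations.} For $j\ge1$ let $h_j=4^{-j}$ and $\varepsilon_j=(h_j/j)^2$. Block $j$ consists of the $h_j^{-3}$ points
$$
P=\varepsilon_j\,(1+u,\ 3-u^2-v),\qquad u\in h_j\mathbb Z\cap[0,1[,\quad v\in h_j^2\mathbb Z\cap[0,1[ .
$$
List them by increasing $v$, with $u$ running alternately up and down. To $P$ attach $e=(2u,1)$, $s=\varepsilon_jh_j^2$, $\alpha=\sqrt{\varepsilon_j}$ and $R=cs/\alpha=ch_j^3/j$, where $c>0$ is a small constant. Concatenating the blocks gives a sequence $(P_k,e_k,s_k,\alpha_k,R_k)_{k\ge1}$. Put $R_0=R_1$.

Within a block, $e\cdot(P'-P)=-\varepsilon_j\big((u'-u)^2+v'-v\big)$. Block $j$ lies in $[\varepsilon_j,3\varepsilon_j]^2$, and $\varepsilon_{j+1}\le\varepsilon_j/16$. Consequently
\begin{equation}\label{stat}
e_k\cdot(P_l-P_k)\le-s_k\qquad(l>k).
\end{equation}
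The sequences $s_k$ and $R_k$ are nonincreasing, and $R_{k-1}\le128R_k$. Block $j$ contributes $c/j$ to $\sum R_k$, which therefore diverges. It contributes $O(1/j^2)$ to the sum in
$$
K:=3+\sum_k\big(\|P_{k+1}-P_k\|_\infty+s_k\big),
$$
so $K$ is finite.

\smallskip\noindent
{\em The polytope.} The variables are $\xi\in[0,1]^2$, $\ y,\tau,\zeta\in[-K,K]$, and five variables $w_1^\pm,w_2^\pm,w\in[-3K,3K]$, subject to
$$
\xi_i\pm\tau+w_i^\pm=0\quad(i=1,2),\qquad y+\zeta+w=0 .
$$
The last five variables form a nondegenerate basis at every feasible point. Start from $\xi=P_1$, $y=R_0$, $\tau=\zeta=0$. The run is made of {\em phases}. Each phase consists of finitely many unit GRJ steps for an affine criterion $\delta\ell$, where $\delta>0$ may be taken as small as we wish. If $x\to x^+$ is its last step, we choose the constant term of $\ell$, and a number $\gamma>0$, so that
\begin{equation}\label{level}
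\ell(x^+)<-\gamma\qquad\text{and}\qquad(1-\beta)\ell(x)+\beta\ell(x^+)>\gamma .
\end{equation}
This is possible because $\ell$ decreases at each step. Then $\ell>\gamma$ at the {\em departure points} of the phase, that is, the iterates from which its steps start. We shall ensure that $\ell<-\gamma$ at all later iterates. Two kinds of phases alternate.

\smallskip\noindent
{\em Swing $k$.} It starts with $\|\xi-P_k\|_\infty\le s_k/24$ and $(-1)^{k-1}y\in[R_{k-1},2R_{k-1}]$. The variables $\xi,y,\tau$ are nonbasic, and
$$
\ell_k=e_k\cdot\xi-(-1)^k\alpha_ky+\text{const}.
$$
Here $\tau$ is constant and $(-1)^ky$ increases. We stop as soon as $(-1)^ky\ge R_k$; for small $\delta$ it is then at most $2R_k$. Since $\phi(\xi_i)=O(\alpha_k^2)$ and the weight of $y$ is at least $\phi(1)$, each step moves $\xi$ by at most $C\alpha_k$ times the move of $y$. The total move of $\xi$ is thus at most $258\,Ccs_k$, with $C$ depending only on $\phi$. For small $c$, the swing stays in
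$$
Q_k=\{\|\xi-P_k\|_\infty\le s_k/12,\ \ |y|\le2R_{k-1}\}.
$$
By (\ref{stat}), for $x\in Q_k$, $x'\in Q_l$, $l>k$ and small $c$,
\begin{equation}\label{nest}
\ell_k(x')-\ell_k(x)\le-s_k+s_k/2+512\,cs_k<0 .
\end{equation}
Let $\gamma_k$ be the number chosen in (\ref{level}) for this swing.

\smallskip\noindent
{\em Transfer $k$.} Now $\ell=\tau+\text{const}$, and $y,\tau$ are nonbasic. So $y$ is constant, and each step lowers $\tau$ by an amount in $[\delta\phi(1),\delta\phi(K)]$. We make $\xi_i$ basic in place of $w_i^+$ or of $w_i^-$. Then $\xi_i$ moves by the same amount, with a sign of our choice.

Let a target point run from the final value of $\xi$ in swing $k$ to $P_{k+1}$, along a segment, at unit $\|\cdot\|_\infty$-speed with respect to $-\tau$. Moving each $\xi_i$ towards the target keeps it within $2\delta\phi(K)$ of the target. By (\ref{level}) and (\ref{nest}), both ends of the segment, with the current $y$, lie in the open convex set
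$$
\{0<\xi_1,\xi_2<1,\ \ \ell_1<-\gamma_1,\dots,\ell_k<-\gamma_k\}.
$$
For small $\delta$, the transfer therefore stays in this set and ends within $s_{k+1}/24$ of $P_{k+1}$. It lowers $\tau$ by at most $\|P_{k+1}-P_k\|_\infty+s_k$, so that always $\tau\ge1-K$. Together with (\ref{nest}) and the monotonicity of $\tau$, this gives $\ell<-\gamma$ at all later iterates, for every phase.

Since $\sum R_k=\infty$, the variable $y$ has infinite variation. Choosing between $\zeta$ and $w$ as in the proof of Theorem \ref{nec}(ii) makes $\zeta$ oscillate in $[-1,2]$ without a limit. All the bases used are nondegenerate.

\smallskip\noindent
{\em The criterion.} Renumber all phases consecutively, with data $(\delta_\mu,\ell_\mu,\gamma_\mu)$, $\mu\ge1$. Fix a closed ball $\Omega$ containing the box in its interior. The $\ell_\mu$, their gradients and the $\gamma_\mu$ are bounded on $\Omega$, independently of the $\delta_\mu$. Let $\sigma_\mu$ be a smooth convex function equal to $\pp{t}$ for $|t|\ge\delta_\mu\gamma_\mu$, and set
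$$
\Phi_0=0,\qquad\Phi_\mu=\Phi_{\mu-1}+\sigma_\mu(\delta_\mu\ell_\mu-\Phi_{\mu-1}).
$$
The smoothed maximum $(u,v)\mapsto u+\sigma_\mu(v-u)$ is convex and nondecreasing in each argument. So $\Phi_\mu$ is smooth, convex and nonnegative. By induction, it equals $\delta_\mu\ell_\mu$ near the departure points of phase $\mu$, and it vanishes near all later iterates.

On $\Omega$, the functions $\Phi_\mu$ and $\Phi_{\mu-1}$ differ only where $\Phi_{\mu-1}\le C\delta_\mu$. On that set $\nabla\Phi_{\mu-1}\to0$ uniformly as $\delta_\mu\to0$, because the gradient of a nonnegative function vanishes at its zeros. Also, $\nabla\Phi_\mu$ is a convex combination of $\nabla\Phi_{\mu-1}$ and $\delta_\mu\nabla\ell_\mu$. So when phase $\mu$ is constructed, we can take $\delta_\mu\le2^{-\mu}$ so small that
\begin{enumerate}[(a)]
\item $\|\Phi_\mu-\Phi_{\mu-1}\|_{C^1(\Omega)}\le2^{-\mu}$;
\item $\Phi_\mu=\Phi_{\mu-1}$ near the finitely many earlier departure points;
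\item $\delta_\mu\ell_\mu<\delta_{\mu-1}\gamma_{\mu-1}$ on $\Omega$, if $\mu\ge2$.
\end{enumerate}
The limit $f=\lim\Phi_\mu$ is $C^1$, convex and nonnegative on $\Omega$. At the departure points of phase $\mu$ it has the value and the gradient of $\delta_\mu\ell_\mu$, so it produces the prescribed directions. Every unit step satisfies the Armijo inequality: this is immediate inside a phase, and follows from (c) and (\ref{level}) at its last step. The sequence is therefore a run of GRJ for $f$. Finally, $f(x^k)\to0$, so every accumulation point is a minimizer with zero gradient, and $({\cal H})$ holds.
\end{pf}

\end{document}
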